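# ON THE ORDER OF ACCURACY ATTAINABLE BY EXCHANGEABLE RESAMPLING OF THE STUDENTIZED MEAN

Claude

*Autonomous unpublished manuscript*

We ask how accurate percentile-$t$ confidence limits for a mean can be made by choice of exchangeable resampling weights, whose law may depend on the data in any way. The population has a density and all moments, and each resample is Studentized by its own variance. Coverage error is measured uniformly over levels and over a small neighbourhood of the population. We consider plans whose quantiles are second-order correct at levels between $n^{-2}$ and $1-n^{-2}$. Among these, error $O(n^{-3/2})$ is attainable if and only if the skewness $\gamma$ and excess kurtosis $\kappa$ satisfy $\kappa<0$ or $6\gamma^2<5\kappa+3$. For other populations, and for all populations if the weights are independent of the data, the best error is $n^{-1}$ up to logarithms. Fourth-order accuracy is impossible: the error is at least a constant multiple of $n^{-3/2}(\log n)^{-1/2}$. When $\kappa<0$, this last bound assumes a Lyapunov condition on the weights.

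*AMS subject classifications.* Primary 62G09; secondary 62G15, 62E20.

*Key words and phrases.* Bootstrap, coverage error, Edgeworth expansion, exchangeable weights, kurtosis, percentile-$t$, skewness.

**1. Introduction.** The bootstrap of Efron (1979) attaches multinomial weights to the data. Other exchangeable weights give Rubin's (1981) Bayesian bootstrap, the generalized jackknife and versions of the wild bootstrap. Consistency of such schemes was established by Mason and Newton (1992) and Præstgaard and Wellner (1993). Hall and Mammen (1994) found the conditions under which they capture second-order terms. They also showed that a change of weights shifts the coverage of a percentile-$t$ interval by $n^{-1}\phi(z)$ times an odd cubic in the normal quantile $z$, and they noted that the coefficients may depend on the data.

The coverage error of the ordinary percentile-$t$ interval has the same form [Hall (1988)]. It is therefore tempting to cancel one cubic against the other, and then to treat later terms in the same way. Barbe and Bertail (1995) studied the choice of weights with coverage in view. Guillou (1999) obtained one-sided error $O(n^{-3/2})$ for a Studentized weighted bootstrap, given a relation between the kurtosis of the weights and that of the data. We rely here on the account in Owen (2025), who himself proposes new second-order accurate weights. Outside the exchangeable class, any order can be reached by analytic correction [Hall (1983), Withers (1983)] or by iteration [Beran (1987), Hall and Martin (1988), Lee and Young (2003)].

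Our question is whether a single layer of exchangeable weights can do the same, with one resampling distribution serving all levels. It cannot, and where it stops depends on the population. The deciding condition is

$$\kappa<0\qquad\text{or}\qquad 6\gamma^2<5\kappa+3. \tag{1.1}$$

Under the assumptions of Section 2.2, which include second-order correctness, the best coverage errors are as follows, up to logarithms.

| Population | Weights independent of the data | Data-dependent weights |
|---|---|---|
| (1.1) holds | $n^{-1}$ | $n^{-3/2}$ |
| (1.1) fails | $n^{-1}$ | $n^{-1}$ |

The lower bound $n^{-3/2}$ uses a Lyapunov condition when $\kappa<0$. The other lower bounds use no moment condition on the weights.

Third-order accuracy as such is not new. The contribution here is the exact range of populations for which it is available, and the impossibility of going further. We know of no earlier lower bounds of this kind.

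**2. Methods and theory.**

2.1. *Summary.* Section 2.2 defines the plans and the measure of error, and Section 2.3 states the main results. Section 2.4 gives the two constraints responsible for them. One is an inequality for the fourth moment of the resampled statistic, and the other is an identity linking its first two moments. Section 2.5 constructs a plan of the best possible order. Proofs are in Section 3.

2.2. *Plans and populations.* Let $X_1,\dots,X_n$ be a random sample from a population $Q$ with mean $\mu$. Let $\overline X$ and $\hat\sigma^2$ be the mean and variance of the empirical distribution, and put $T=n^{1/2}(\overline X-\mu)/\hat\sigma$. Write $\gamma$, $\kappa+3$ and $\lambda$ for the third, fourth and fifth standardized moments, with hats for their sample versions.

A *plan* assigns to each $n$ and each sample an exchangeable law for real weights $N_1,\dots,N_n$ with sum $n$. The plan is *fixed* if this law does not depend on the sample. We write $P^*$ and $E^*$ for probability and expectation given the sample.

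Let $\overline X^*$ and $\hat\sigma^{*2}$ be the mean and variance of $n^{-1}\sum N_i\delta_{X_i}$. Put $T^*=n^{1/2}(\overline X^*-\overline X)/\hat\sigma^*$, with $T^*=\infty$ if $\hat\sigma^{*2}\le0$. This is the scheme of Hall and Mammen (1994, Section 2.2). If $\hat q_\alpha$ is the conditional $\alpha$-quantile of $T^*$, then the interval $[\overline X-n^{-1/2}\hat\sigma\hat q_\alpha,\infty)$ has coverage error

$$e_n(Q,\alpha)=Q(T\le\hat q_\alpha)-\alpha .$$

Let $\mathcal P$ be the class of distributions with a density and finite moments of all orders. For $P\in\mathcal P$, let $\mathcal U_\delta$ be the set of distributions $Q$ with $Q\le(1+\delta)P$. Define

$$\Delta_n=\sup_{Q\in\mathcal U_\delta}\sup_\alpha|e_n(Q,\alpha)|,\qquad 
\Delta_n'=\sup_{Q\in\mathcal U_\delta}\sup_\alpha|e_n(Q,\alpha)-e_n(Q,1-\alpha)| .$$

The second quantity is the error of equal-tailed two-sided intervals, and $\Delta_n'\le2\Delta_n$.

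We write $\xi_n\prec c_n$, or $\xi_n=O_\prec(c_n)$, if $Q(|\xi_n|>n^\eta c_n)=O(n^{-k})$ for all $\eta,k>0$, uniformly in $Q\in\mathcal U_\delta$. Let $q_\alpha$ be the true $\alpha$-quantile of $T$. Our conditions are

$$\sup_{n^{-2}\le\alpha\le1-n^{-2}}|\hat q_\alpha-q_\alpha|\prec n^{-1}, \tag{C}$$

$$E^*(N_1-1)^4\prec n^{1-\eta}\quad\text{for some }\eta>0 . \tag{L}$$

Condition (C) is second-order correctness, which Efron's plan is known to possess [Hall (1992), Chapters 3 and 5]. It excludes plans that use the sample as a source of random numbers and perturb their critical values by amounts of order $n^{-1/2}$. Condition (L) is a Lyapunov condition, and is much weaker than a bounded fourth moment.

2.3. *The attainable orders.* In both theorems $P\in\mathcal P$, and $\delta>0$ is any sufficiently small number. The constant $c>0$ depends only on $P$ and $\delta$.

THEOREM 2.1. (i) *If $P$ satisfies* (1.1), *then the plan of Section* 2.5 *satisfies* (C) *and* (L), *and $\Delta_n=O(n^{-3/2})$. This plan has positive weights and depends on neither $P$ nor $\alpha$.*

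(ii) *If $P$ does not satisfy* (1.1), *then for every plan satisfying* (C), *and all large $n$,*

$$\Delta_n'\ge c\,n^{-1}(\log n)^{-2}. \tag{2.1}$$

(iii) *For every $P$,* (2.1) *holds for every fixed plan satisfying* (C) *and all large $n$. Some fixed plan satisfies* (C) *and has $\Delta_n=O(n^{-1})$.*

THEOREM 2.2. *Suppose a plan satisfies* (C), *and also* (L) *if $P$ has $\kappa<0$. Then for all large $n$,*

$$\Delta_n\ge c\,n^{-3/2}(\log n)^{-1/2}.$$

The lower bounds apply even to plans designed with knowledge of $P$. Every symmetric population and every gamma population satisfies (1.1). The mixture $0.9N(0,1)+0.1N(6,1)$ does not, since it has $\gamma^2\approx3.17$ and $\kappa\approx2.98$.

The theorems concern the variance estimate $\hat\sigma^{*2}$. They do not cover estimates built from different weights, such as the squared multipliers of Liu (1988). We do not know whether (L) can be omitted from Theorem 2.2.

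2.4. *Two constraints on moments.* Put $\varepsilon=n^{-1/2}$ and define $\ell$ by $\Phi(-\ell)=n^{-2}$, so that $\ell\le2(\log n)^{1/2}$. Our benchmark is the corrected critical value $t(z)=z+\varepsilon t_1(z)+\varepsilon^2t_2(z)+\varepsilon^3t_3(z)$, where

$$t_1=-\tfrac16\hat\gamma(2z^2+1),\qquad 
t_2=z\bigl\{\tfrac1{12}\hat\kappa(3z^2+5)-\tfrac1{72}\hat\gamma^2(16z^2+23)+\tfrac14(z^2+3)\bigr\}.$$

The polynomial $t_3$ is chosen in Lemma 3.1 to make $t$ fourth-order accurate. With $H_j$ the Hermite polynomials for the weight $\phi$, define

$$M_j=\int_{-\ell}^{\ell}H_j(\hat q_{\Phi(z)})\phi(z)\,dz,\qquad m_j=\int_{-\ell}^{\ell}H_j\{t(z)\}\phi(z)\,dz .$$

These are trimmed moments of $T^*$ and of the benchmark.

Put $a_i=\varepsilon(N_i-1)$ and $p_r=\sum a_i^r$. Let $E'$ denote $E^*$ conditioned further on $p_2\le\log^2n$, and let

$$D=E'\{(p_2-1)^2+p_4\}.$$

THEOREM 2.3. *Assume* (C), *and restrict attention to populations in $\mathcal U_\delta$ with $|\gamma|$ bounded away from zero. Then*

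$$E'p_4\ge2\varepsilon^2+O_\prec(\varepsilon^2D^{1/2}), \tag{2.2}$$

$$M_4-m_4=E'\{3(p_2-1)^2+\hat\kappa p_4\}-\varepsilon^2(12\hat\kappa-12\hat\gamma^2+6)+O_\prec(\varepsilon D), \tag{2.3}$$

$$M_1-m_1+\tfrac12\varepsilon\hat\gamma(M_2-m_2)=\varepsilon^3\Gamma(\hat\gamma,\hat\kappa,\hat\lambda)+O_\prec(\varepsilon^3D^{1/2}). \tag{2.4}$$

*Here $\Gamma=\frac{23}{12}\lambda+\Gamma_0(\gamma,\kappa)$, and $\Gamma_0$ is a polynomial that does not depend on the plan.*

For Efron's weights, $nE'(p_2-1)^2\to2$ and $nE'p_4\to4$. The right side of (2.3) is then about $-8\varepsilon^2(\hat\kappa-\frac32\hat\gamma^2)$, which reflects the familiar percentile-$t$ error. When $\kappa>0$, the two expectations can be lowered only as far as $0$ and $2$, and (1.1) says when that is enough. In (2.4) the leading term does not involve the weights at all.

2.5. *A plan of third order.* For each rational $\nu>2$, fix a random variable $W$ with a density, bounded support in $[-0.9,\infty)$, and first four moments $0,1,1,\nu$. Existence is checked in Section 3. Enumerate these rationals, and take the first one for which

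$$v=2+4\hat\kappa-4\hat\gamma^2-\tfrac13\nu\hat\kappa$$

is positive. Such a $\nu$ exists exactly when $(\hat\gamma,\hat\kappa)$ satisfies (1.1). If there is none, use $\nu=3$ and $v=0$. Put $b=\frac73\hat\kappa-\frac72\hat\gamma^2-1$.

Draw independent copies $W_1,\dots,W_n$ of $W$, with empirical mean $\overline W$ and variance $s_W^2$. Draw also an independent standard normal $\zeta$, and set

$$s^2=1+\varepsilon v^{1/2}\zeta+\varepsilon^2b,\qquad N_i=1+s(W_i-\overline W)/s_W. \tag{2.5}$$

If $s^2\le0$ or some $N_i\le0$, replace all the weights by $1$.

**3. Proofs of Theorems 2.1–2.3.** Members of $\mathcal U_\delta$ are within $\delta$ of $P$ in total variation, and their moments converge uniformly to those of $P$ as $\delta\to0$. We take $\delta$ so small that $(X,X^2,X^3,X^4)$ has uniformly nonsingular covariance and satisfies Cramér's condition uniformly. Any finite set of sample moments lies within $O_\prec(\varepsilon)$ of its population value, and we work on samples for which those needed are bounded.

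We use the following standard result.

(E) *Let $\xi_1,\dots,\xi_n$ be independent centred random vectors, and put $V=\varepsilon\sum\xi_i$. Suppose that the averages $n^{-1}\sum E|\xi_i|^r$ are bounded up to a sufficiently high order, that $\operatorname{Cov}V\ge c_0I$, and that*

$$\sup_{|u|\ge1}n^{-1}\sum_j|Ee^{iu\cdot\xi_j}|\le1-c_0 .$$

*Let $U=\sum_{j=0}^k\varepsilon^j\Pi_j(V)$. Here $\Pi_0(V)$ is linear with unit variance, and $\Pi_j$ is a polynomial with bounded coefficients, degree at most $j+1$ and the parity of $j+1$. Then the distribution function of $U$ equals its formal Edgeworth series to within $O(\varepsilon^{k+1})$, uniformly under these bounds. The $r$th cumulant of $U$ is $\varepsilon^{r-2}$ times a series in $\varepsilon^2$, and the mean is $O(\varepsilon)$.*

The expansion for $V$ is in Bhattacharya and Rao (1976, Section 20), and in uniform form in Song (2020, Theorem 2.1). For the passage to $U$, see Bhattacharya and Ghosh (1978) and Skovgaard (1981). We apply (E) to Taylor polynomials of smooth functions of means, taken far enough for the remainder to be negligible.

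Since $\phi(\ell)\ge n^{-2}$, these expansions can be inverted throughout $|z|\le\ell$. In particular, (C) is equivalent to

$$\sup_{|z|\le\ell}|r(z)|\prec\varepsilon^2,\qquad\text{where }r(z)=\hat q_{\Phi(z)}-t(z). \tag{3.1}$$

Thus (C) implies $M_j-m_j\prec\varepsilon^2$.

LEMMA 3.1. *There is a polynomial $t_3$ in $z$ and finitely many standardized sample moments such that $Q\{T\le t(z)\}=\Phi(z)+O_\prec(\varepsilon^4)$, uniformly in $|z|\le\ell$. Moreover $\int t_3\phi$ equals $-\frac{37}{24}\hat\lambda$ plus a polynomial in $\hat\gamma,\hat\kappa$.*

PROOF. Let $h(x)=x-\varepsilon t_1+\varepsilon^2(t_1t_1'-t_2)+\varepsilon^3h_3$ be the inverse of $z+\varepsilon t_1+\varepsilon^2t_2$ through order $\varepsilon^3$. Its coefficients are polynomials in $\hat\gamma,\hat\kappa$.

The terms of order $\varepsilon$ and $\varepsilon^2$ in the Edgeworth expansion of $h(T)$ vanish. This is the correction of Withers (1983). Indeed, $t_1$ is the first Cornish–Fisher polynomial of $T$, and $t_2$ is the sum of

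$$z\bigl\{-\tfrac1{12}\hat\kappa(z^2-3)+\tfrac5{72}\hat\gamma^2(4z^2-1)+\tfrac14(z^2+3)\bigr\}\quad\text{and}\quad\tfrac16(\hat\kappa-\tfrac32\hat\gamma^2)z(2z^2+1).$$

These are the second Cornish–Fisher polynomial and the term that cancels the percentile-$t$ error [Hall (1988, 1992)]. Hence, by (E),

$$Q\{h(T)\le z\}=\Phi(z)-\varepsilon^3t_3(z)\phi(z)+O(\varepsilon^4) \tag{3.2}$$

for a polynomial $t_3$ in $z$ and population moments. Substituting sample moments changes $t_3$ by $O_\prec(\varepsilon)$. Since $h\{t(z)\}=z+\varepsilon^3t_3(z)+O_\prec(\varepsilon^4)$, the first assertion follows.

By (3.2), $\int t_3\phi$ is the coefficient of $\varepsilon^3$ in the formal mean of $h(T)$. Standardize $X$, and put $V_j=\varepsilon\sum(X_i^j-EX^j)$. Then

$$\begin{aligned}
T&=V_1\bigl(1-\tfrac12\varepsilon V_2+\tfrac38\varepsilon^2V_2^2+\tfrac12\varepsilon^2V_1^2\bigr)+\cdots,\\
\hat\gamma&=\gamma+\varepsilon(V_3-3V_1-\tfrac32\gamma V_2)-\tfrac32\varepsilon^2V_2V_3+\cdots,\\
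\hat\kappa&=\kappa+\varepsilon\{V_4-4\gamma V_1-2(\kappa+3)V_2\}+\cdots.
\end{aligned}$$

The omitted $\varepsilon^2$ terms of $\hat\gamma$ involve only $V_1$ and $V_2$.

To the order required, no moment above the fifth enters. The fifth enters only through $EV_1V_2^2$ and $EV_1^2V_3$, each containing $\varepsilon\lambda$, and through $EV_2V_3$ and $EV_1V_4$, each containing $\lambda$. The coefficients of $\varepsilon^3\lambda$ in the formal means of

$$T,\qquad\varepsilon\hat\gamma,\qquad\varepsilon\hat\gamma T^2,\qquad\varepsilon^2\hat\kappa T,\qquad\varepsilon^2\hat\kappa T^3$$

are therefore $\frac38,-\frac32,-\frac32,1,3$. The other terms of $h(T)$ contribute nothing in $\lambda$. The total is $\frac38-\frac34-\frac76=-\frac{37}{24}$. □

Integration against $\phi$ now gives

$$\begin{aligned}
m_1&=-\tfrac12\varepsilon\hat\gamma+\varepsilon^3\textstyle\int t_3\phi+O_\prec(\varepsilon^4),&
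m_2&=\varepsilon^2(\tfrac73\hat\kappa-\tfrac32\hat\gamma^2+3)+O_\prec(\varepsilon^3),\\
m_3&=-2\varepsilon\hat\gamma+O_\prec(\varepsilon^2),&
m_4&=\varepsilon^2(6\hat\kappa+4\hat\gamma^2+6)+O_\prec(\varepsilon^3).
\end{aligned}\tag{3.3}$$

Next put $Y_i=(X_i-\overline X)/\hat\sigma$, $S=\sum a_iY_i$ and $R=\sum a_i(Y_i^2-1)$, so that

$$T^*=S(1+\varepsilon R-\varepsilon^2S^2)^{-1/2}.$$

LEMMA 3.2. *Suppose $|\hat q_{\Phi(z)}|\le\ell+1$ for $|z|\le\ell$. Then $P^*(p_2>\log^2n)=O(n^{-2})$, and*

$$M_3=\hat\gamma(E'p_3-3\varepsilon)+O_\prec(\varepsilon D^{1/2}). \tag{3.4}$$

*If in addition*

$$E'p_3=\varepsilon+O_\prec(\varepsilon D^{1/2}), \tag{3.5}$$

*then*

$$\begin{aligned}
M_1&=-\tfrac12\varepsilon\hat\gamma E'S^2+\varepsilon^3\bigl(\tfrac38\hat\lambda-\tfrac{35}8\hat\gamma-\tfrac{15}{16}\hat\gamma\hat\kappa\bigr)+O_\prec(\varepsilon^3D^{1/2}),\\
M_2&=E'S^2-1+\varepsilon^2(3+2\hat\gamma^2)+O_\prec(\varepsilon^2D^{1/2}),\\
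M_4&=E'\{3(p_2-1)^2+\hat\kappa p_4\}+\varepsilon^2(16\hat\gamma^2-6\hat\kappa)+O_\prec(\varepsilon D).
\end{aligned}\tag{3.6}$$

PROOF. Given their unordered values, the $a_i$ are uniformly permuted. Write $E_\pi$ for expectation over the permutation.

*Permutation moments.* Expand $S^iR^j$ and group the terms according to which indices coincide. Each group is a sum over distinct indices of products of $a$'s, multiplied by an average over distinct indices of products of data values. Since $p_1=0$, the first factor is a polynomial in $p_2,p_3,\dots$ of size $O(p_2^{(i+j)/2})$. The second differs by $O(\varepsilon^2)$ from the corresponding product of averages.

Hence, with error $O(\varepsilon^2p_2^{(i+j)/2})$, the moment $E_\pi S^iR^j$ is the one obtained by drawing the data values independently. In that case the joint cumulants are $p_{i+j}k_{ij}$, where $k_{ij}$ are the empirical cumulants of $(Y,Y^2-1)$. In particular,

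$$k_{20}=1,\qquad k_{11}=k_{30}=\hat\gamma,\qquad k_{02}=k_{21}=\hat\kappa+2,\qquad k_{12}=\hat\lambda-2\hat\gamma .$$

We need four moments more precisely:

$$\begin{gathered}
E_\pi S=0,\qquad E_\pi S^2=\frac{np_2}{n-1},\qquad E_\pi SR=\hat\gamma E_\pi S^2,\\
E_\pi S^4=3p_2^2+\hat\kappa p_4-3\varepsilon^2\hat\kappa p_2^2+O(\varepsilon^2p_4).
\end{gathered}\tag{3.7}$$

For the last, the patterns $4,31,22,211,1111$ have multiplicities $1,4,3,6,1$. Their sums over distinct indices are $p_4$, $-p_4$, $p_2^2-p_4$, $2p_4-p_2^2$ and $3p_2^2-6p_4$. The same formulae apply to the $Y_i$, with $n$ and $n(\hat\kappa+3)$ in place of $p_2$ and $p_4$. Combining them, and using $p_4\ge\varepsilon^2p_2^2$, gives (3.7).

*Truncation.* By the Paley–Zygmund and Chebyshev inequalities, a fixed positive proportion of permutations have $S^2\ge p_2/2$ and $|R|\le Cp_2^{1/2}$. For these,

$$T^{*2}\ge p_2/(2+2C\varepsilon p_2^{1/2}).$$

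This exceeds $(\ell+1)^2$ when $p_2>\log^2n$ and $n$ is large. By hypothesis $P^*(|T^*|>\ell+1)\le2n^{-2}$, so the first assertion follows.

Under $E'$, every moment of $S$ and $R$ is $O_\prec(1)$. By Hölder's inequality, events of probability $O(n^{-2})$ therefore contribute $O_\prec(\varepsilon^4)$ to the expectation of a polynomial in $S$ and $R$. It follows that $M_1,\dots,M_4$ are the $E'$-expectations of

$$\begin{aligned}
&S-\tfrac12\varepsilon SR+\varepsilon^2(\tfrac12S^3+\tfrac38SR^2)-\varepsilon^3(\tfrac34S^3R+\tfrac5{16}SR^3),\\
&H_2(S)-\varepsilon S^2R+\varepsilon^2(S^4+S^2R^2),\\
&H_3(S)-\tfrac32\varepsilon(S^3-S)R,\\
&H_4(S)-\varepsilon(2S^4-6S^2)R+\varepsilon^2\{2S^6-6S^4+(3S^4-6S^2)R^2\},
\end{aligned}$$

with errors $O_\prec(\varepsilon^4)$, $O_\prec(\varepsilon^3)$, $O_\prec(\varepsilon^2)$ and $O_\prec(\varepsilon^3)$, respectively.

*Evaluation.* We have $p_3^2\le p_2p_4$, and $|p_r|\le p_2^{(r-4)/2}p_4$ for $r\ge4$. Also $\varepsilon^2/4\le D\prec1$. Hence a monomial of even degree has, within $O_\prec(D^{1/2})$, its expectation under the normal law with covariances $k_{20},k_{11},k_{02}$. A cubic monomial has expectation $k_{ij}E'p_3+O_\prec(\varepsilon^2)$, and

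$$E'S^4R=(6\hat\kappa+12+4\hat\gamma^2)E'p_3+O_\prec(D).$$

Substituting these values and (3.7) gives (3.4) and (3.6). For example, under (3.5) the three terms of $M_4$ are

$$E'\{3(p_2-1)^2+\hat\kappa p_4\}-\varepsilon^2(3\hat\kappa+6),\qquad-\varepsilon^2(6\hat\kappa+12+8\hat\gamma^2),\qquad\varepsilon^2(3\hat\kappa+18+24\hat\gamma^2),$$

each with error $O_\prec(\varepsilon D)$. □

PROOF OF THEOREM 2.3. By (3.1), Lemma 3.2 applies and $M_3-m_3\prec\varepsilon^2$. Since $|\hat\gamma|$ is bounded away from zero, (3.3) and (3.4) give (3.5). Now

$$0\le\sum(a_i^2-\varepsilon a_i-\varepsilon^2)^2=p_4-2\varepsilon p_3-\varepsilon^2(p_2-1),$$

which yields (2.2). This step is Pearson's (1916) inequality between skewness and kurtosis. Formula (2.3) follows from (3.3) and (3.6).

Finally, $E'S^2$ cancels from $M_1+\frac12\varepsilon\hat\gamma M_2$. Subtracting $m_1+\frac12\varepsilon\hat\gamma m_2$ and using Lemma 3.1 gives (2.4), the coefficient of $\hat\lambda$ being $\frac38+\frac{37}{24}=\frac{23}{12}$. □

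We must now turn these constraints into statements about coverage. The quantile $\hat q_\alpha$ need not be a smooth function of the data, so we average over populations. The device is in the spirit of the Bayesian argument of Bickel and Ghosh (1990).

Perturb $P$ by a factor $1+g$, where $g$ is a small quintic polynomial restricted to a large interval. The Gram matrix of $1,x,\dots,x^5$ on that interval is nonsingular. We can thus find $Q_0\le(1+\delta/3)P$ whose $(\gamma,\kappa,\lambda)$ is any prescribed point sufficiently near that of $P$. Consider the exponential family

$$Q_\theta(dx)\propto\exp(\theta_1x-\theta_2x^2)\,Q_0(dx).$$

Let $\theta$ range over a small disc on which $\theta_2>0$ and both $\theta_2$ and $\theta_1^2/\theta_2$ are small. The family then lies in $\mathcal U_\delta$, and its first five moments are as close as we please to those of $Q_0$. Reparametrize it by $\vartheta=(\mu,\sigma)\in\Theta$. The maximum likelihood estimate is $\hat\vartheta=(\overline X,\hat\sigma)$.

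Fix compact sets $K,K'\subset\Theta$, with $K$ in the interior of $K'$. Let $\mathcal G_n$ be the set of samples for which:

- $\hat\vartheta\in K'$;
- the sample moments that we use are within $O_\prec(\varepsilon)$ of those of $Q_{\hat\vartheta}$;
- the bound (3.1) holds, as does (L) when it is assumed.

Here the factors $n^\eta$ implicit in $\prec$ are given a fixed, sufficiently small exponent. The set $\mathcal G_n$ does not depend on $\vartheta$, and has probability $1-O(n^{-3})$ uniformly in $\vartheta\in K$. On it, the bounds above hold for every sample.

LEMMA 3.3. *Assume* (C). *There are measures $\Lambda_n$ on $\mathcal G_n$, of bounded total mass, with the following properties. For each smooth $w$ supported in $K$, we have $\int w(\hat\vartheta)\,d\Lambda_n\to\int w\,d\vartheta$, and*

$$\int w(\hat\vartheta)(M_4-m_4)\,d\Lambda_n=O(\ell^4\Delta_n')+O_\prec(\varepsilon^3), \tag{3.8}$$

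$$\int w(\hat\vartheta)\bigl\{M_1-m_1+\tfrac12\varepsilon\hat\gamma(M_2-m_2)\bigr\}\,d\Lambda_n=O(\ell\Delta_n)+O_\prec(\varepsilon^4). \tag{3.9}$$

PROOF. The likelihood relative to $Q_0$ is $L(\vartheta)=L(\hat\vartheta)\exp\{-nJ(\hat\vartheta,\vartheta)\}$, where $J$ is Kullback–Leibler divergence. Let $A$ and $B$ be any statistics. Fubini's theorem and the substitution $\mu=\overline X-\varepsilon\hat\sigma y$ give

$$\int w(\vartheta)\{Q_\vartheta(T\le B,\mathcal G_n)-Q_\vartheta(T\le A,\mathcal G_n)\}\,d\vartheta
=E_{Q_0}\Bigl\{1_{\mathcal G_n}L(\hat\vartheta)\int_A^Bk_w(y)\,dy\Bigr\}, \tag{3.10}$$

where

$$k_w(y)=\varepsilon\hat\sigma\int w(\mu,\sigma)\,e^{-nJ(\hat\vartheta,(\mu,\sigma))}\,d\sigma .$$

The divergence is smooth, and is at least a constant multiple of $|\vartheta-\hat\vartheta|^2$. The entry of the inverse information matrix corresponding to $\mu$ is $\sigma^2$. Laplace's method therefore gives, for $|y|\le\ell+1$,

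$$k_w(y)=\varepsilon^2\rho(\hat\vartheta)\Bigl[\phi(y)\Bigl\{w(\hat\vartheta)+\varepsilon\sum_{j=0}^3w_j(\hat\vartheta)y^j\Bigr\}+O_\prec(\varepsilon^2)\Bigr].$$

Here $\rho$ is smooth, positive and independent of $w$, and the $w_j$ are smooth functions supported within the support of $w$. Define

$$d\Lambda_n=1_{\mathcal G_n}\varepsilon^2\rho(\hat\vartheta)L(\hat\vartheta)\,dQ_0^n .$$

Take $A=-1$ and $B=1$ in (3.10). A compactly supported $w\ge0$ equal to $1$ on $K'$ shows that $\Lambda_n$ has bounded mass. For $w$ supported in $K$, the central limit theorem gives $\int w(\hat\vartheta)\,d\Lambda_n\to\int w\,d\vartheta$.

Now take $A=t(z)$ and $B=\hat q_{\Phi(z)}$. Between these limits,

$$y=z-\tfrac16\varepsilon\gamma(\hat\vartheta)(2z^2+1)+O_\prec(\varepsilon^2),$$

where $\gamma(\vartheta)$ is the skewness of $Q_\vartheta$. Put $I(w,z)=\phi(z)\int w(\hat\vartheta)r(z)\,d\Lambda_n$. By Lemma 3.1 and (3.1), uniformly in $|z|\le\ell$,

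$$\int w(\vartheta)\,e_n\{Q_\vartheta,\Phi(z)\}\,d\vartheta=I(w,z)+\varepsilon\sum_{j=0}^3z^jI(\tilde w_j,z)+O_\prec(\varepsilon^4), \tag{3.11}$$

with new smooth functions $\tilde w_j$ supported in $K$.

Each $I$ is $O_\prec(\varepsilon^2)$. So $I(w,z)$ equals the left side of (3.11) to within $O_\prec(\varepsilon^3)$. Also

$$M_4-m_4=\int_{-\ell}^\ell4H_3(z)r(z)\phi(z)\,dz+O_\prec(\varepsilon^3).$$

Since $H_3$ is odd, only the two-sided errors $e_n(\cdot,\alpha)-e_n(\cdot,1-\alpha)$ contribute. This proves (3.8).

The same estimate, applied to $\tilde w_j$, gives $I(\tilde w_j,z)=O(\Delta_n)+O_\prec(\varepsilon^3)$. Returning to (3.11), we obtain $I(w,z)=O(\Delta_n)+O_\prec(\varepsilon^4)$ for every smooth $w$ supported in $K$. The expression in braces in (3.9) equals

$$\int_{-\ell}^\ell\{1+\varepsilon\gamma(\hat\vartheta)z\}r(z)\phi(z)\,dz+O_\prec(\varepsilon^4).$$

Applying the last bound to $w$ and to $w\gamma$ proves (3.9). □

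PROOF OF THE LOWER BOUNDS IN THEOREM 2.1. Throughout, $w\ge0$ and $\int w=1$.

For (ii), $P$ has $\kappa\ge0$ and $6\gamma^2\ge5\kappa+3$. Choose the family so that $\kappa$ and $6\gamma^2-5\kappa-3$ are positive and bounded away from zero. Then $|\gamma|$ is also bounded away from zero. Since $M_4-m_4\prec\varepsilon^2$ and $\hat\kappa$ is bounded below by a positive constant, (2.3) gives

$$D\prec\varepsilon^2. \tag{3.12}$$

By (2.2) and (2.3), on $\mathcal G_n$,

$$M_4-m_4\ge2\varepsilon^2(6\hat\gamma^2-5\hat\kappa-3)+O_\prec(\varepsilon^3).$$

Now (3.8) shows that $\ell^4\Delta_n'\ge c\varepsilon^2$, which proves (2.1).

For (iii), the numbers $x_n=nE'(p_2-1)^2$ and $y_n=nE'p_4$ are nonrandom. Choose three families, on each of which $|\gamma|$ is bounded away from zero. Arrange that the $w$-averages $(K_i,G_i)$ of $(\kappa,\gamma^2)$, $i=1,2,3$, are not collinear. By (2.3) and (3.8),

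$$(3x_n-6)+K_i(y_n-12)+12G_i=O(n\ell^4\Delta_n')+o(1+x_n+y_n).$$

The matrix with rows $(1,K_i,G_i)$ is nonsingular. The vector $(3x_n-6,\,y_n-12,\,12)$ has length at least a constant multiple of $1+x_n+y_n$. Hence $n\ell^4\Delta_n'\ge c$. □

PROOF OF THEOREM 2.2. The coefficient of $\lambda$ in $\Gamma$ is not zero. We may therefore choose the family so that $\gamma$ and $\Gamma$ are each of one sign and bounded away from zero.

If $P$ has $\kappa\ge0$, we can also keep $\kappa$ positive and bounded away from zero, and then (3.12) holds. Otherwise (L) gives

$$E'p_4\le2n^{-1}E^*(N_1-1)^4\prec n^{-\eta},$$

and (2.3) then gives $D\prec n^{-\eta}+\varepsilon$.

In both cases the remainder in (2.4) is $o(\varepsilon^3)$, uniformly on $\mathcal G_n$. By (3.9),

$$\varepsilon^3\Bigl\{\int w\Gamma\,d\vartheta+o(1)\Bigr\}=O(\ell\Delta_n),$$

and the result follows. □

PROOF OF THE UPPER BOUNDS IN THEOREM 2.1. We first check that $W$ exists. The Hankel matrix of the moments $1,0,1,1,\nu$ is positive definite, with determinant $\nu-2$. The localizing matrix for $(x+0.9)(B-x)$, divided by $B$, tends as $B\to\infty$ to

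$$\begin{pmatrix}0.9&1\\1&1.9\end{pmatrix},$$

which is also positive definite. So these moments are interior to the moment space of $[-0.9,B]$ for large $B$, and interior points are attained by densities.

Suppose $P$ satisfies (1.1) and $\delta$ is small. Apart from samples of probability $O(n^{-k})$, for any $k$, only finitely many values of $\nu$ are used, $v$ is given by its formula, and $v$ and $b$ are bounded. The replacement of all weights by $1$ has exponentially small $P^*$-probability. Condition (L) is immediate.

Write $\zeta=\varepsilon\sum\zeta_i$, with independent standard normal $\zeta_i$. Given the sample, $T^*$ is a smooth function of the sum of the independent vectors

$$\xi_i=\bigl(W_i,\;W_i^2-1,\;W_iY_i,\;W_i(Y_i^2-1),\;\zeta_i\bigr).$$

Its Taylor expansion has the form required in (E).

The variable $u\cdot\xi_i$ is a linear form in $(W_i,W_i^2-1,\zeta_i)$. The empirical covariance of $(Y,Y^2)$ is uniformly nonsingular. By the Paley–Zygmund inequality, the coefficient vector of this form therefore has length at least $c_1|u|$ for a fixed proportion of indices $i$. Since $(W,W^2,\zeta)$ has nonsingular covariance and satisfies Cramér's condition, the hypotheses of (E) hold.

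Thus $\hat F(x)=P^*(T^*\le x)$ has an Edgeworth expansion of every order, and the hypothesis of Lemma 3.2 is satisfied. The terms through $\varepsilon^2$ are determined by the coefficients of $\varepsilon$ in $M_1,M_3$ and of $\varepsilon^2$ in $M_2,M_4$. These coefficients are polynomials in $v$, $b$ and the sample moments, free of $n$, so Lemma 3.2 identifies them exactly.

For the weights (2.5), $p_2=s^2$, and

$$\begin{aligned}
E'S^2&=1+\varepsilon^2(b+1)+O(\varepsilon^3),&E'p_3&=\varepsilon+O(\varepsilon^2),\\
E'(p_2-1)^2&=\varepsilon^2v+O(\varepsilon^3),&E'p_4&=\varepsilon^2\nu+O(\varepsilon^3).
\end{aligned}$$

The leading terms of $M_1$ and $M_3$ agree with (3.3). Those of $M_2$ and $M_4$ agree with (3.3) precisely when

$$b+4+2\hat\gamma^2=\tfrac73\hat\kappa-\tfrac32\hat\gamma^2+3,\qquad3v+\nu\hat\kappa=12\hat\kappa-12\hat\gamma^2+6 .$$

These are the definitions of $b$ and $v$. Consequently (C) holds, and

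$$\hat F(x)=\Phi\{h(x)\}+O(\varepsilon^3)\qquad\text{uniformly in }|x|\le\ell+1 .$$

By (3.2), $\Phi\{h(T)\}$ is uniformly distributed to within $O(\varepsilon^3)$. Also $Q(|T|>\ell+1)=O(n^{-2})$, and

$$\{\hat F(T)<\alpha\}\subseteq\{T\le\hat q_\alpha\}\subseteq\{\hat F(T-)\le\alpha\}.$$

Hence $\Delta_n=O(\varepsilon^3)$, proving (i).

For the fixed plan in (iii), take $\nu=3$ and $v=b=0$. The terms of order $\varepsilon$ still agree, for every $P$. The same argument gives (C) and $\Delta_n=O(\varepsilon^2)$. □
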